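# Convergence, Optimality and Rates of Three-Term Decomposition under Varying Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**—Oreifej, Li and Shah separate a turbulent video into background, objects and turbulence by a three-block alternating direction method with a geometrically growing penalty $\beta_k$. They proved that the iterates are bounded with feasible accumulation points, and left optimality open. We prove that the whole sequence converges for every nondecreasing penalty. Suppose that the turbulence term starts at zero and that some minimizer has an object pixel of positive weight. Then the limit is optimal if and only if $\sum 1/\beta_k=\infty$, so geometric growth misses the optimum on every such instance. For schedules that neither rise nor fall too abruptly, monotone or not, we prove a dimension-free last-iterate bound $O(1/\sum_{j<k}\beta_j^{-1})$ from a consistent start, with a matching lower bound. One such schedule gives the unmodified iteration the rate $O(1/k^2)$. Finally, for growth factors up to 2, zero initialization and data of bounded nuclear norm, we determine the worst-case gap of the original algorithm up to a logarithmic factor.

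**Index Terms**—Three-Term Decomposition, Alternating Direction Method of Multipliers, Penalty Schedule, Global Optimality, Last-Iterate Rate.

## 1 INTRODUCTION

A video taken through turbulent air mixes a nearly static scene, a few moving objects, and dense fluctuations. Oreifej, Li and Shah [1] store the frames as the columns of $F\in\mathbb R^{M\times T}$ and separate the three components by solving

$$\min_{A,O,E}\ f(A)+g(O)+\lambda\|E\|^2\quad\text{s.t.}\quad F=A+O+E,\tag{1}$$

$$f(A)=\|A\|_*,\qquad g(O)=\tau\|\Pi(O)\|_1=\tau\sum_{i,j}\Pi_{ij}|O_{ij}|.\tag{2}$$

Here $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_*$ is the nuclear norm, $\tau,\lambda>0$, and $\Pi_{ij}\ge0$ are confidence weights.

Their algorithm minimizes the augmented Lagrangian over $A$, $O$ and $E$ in turn, updates the multiplier, and multiplies the penalty by $\rho>1$. Theorem 1 of [1] states that the iterates are bounded and that their accumulation points are feasible. Whether the algorithm solves (1) is posed there as an open problem.

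We keep the updates of [1] and study how the outcome depends on the penalties. The relevant quantity is

$$\Sigma_k=\sum_{j=0}^{k-1}\frac1{\beta_j}.$$

The paper has three results. First, for every nondecreasing schedule the whole sequence converges, and its limit is optimal when $\Sigma_\infty=\infty$. When $\Sigma_\infty<\infty$ and $E_0=0$, the limit is not optimal on any instance that has a minimizer with $\Pi(O^*)\ne0$. This answers the question of [1] in the negative. Second, for schedules satisfying two one-step conditions, and with $Y_0=2\lambda E_0$, the error of the last iterate is $O(1/\Sigma_k)$. This order is sharp, and the class contains a schedule with rate $O(1/k^2)$. Third, for geometric growth with $\rho\le2$ from the zero start, we bound the worst-case gap from both sides. For bounded data and a small enough $\beta_0$, it is of order $(\rho-1)^2$ up to a logarithm.

Section 2 reviews earlier work, Section 3 sets up the iteration, and Section 4 states the theorems. Section 5 gives the worst-case examples, and Section 6 lists what remains open. The other proofs are in the Appendix.

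## 2 RELATED WORK

For two-term robust PCA, Lin, Chen and Ma [2] proved convergence to a minimizer when the penalties are nondecreasing and $\Sigma_\infty=\infty$. They also showed that the method may fail when $\Sigma_\infty<\infty$. The criterion is therefore theirs, in the two-block setting. Aybat and Iyengar [3] use a similar condition for a two-block reformulation of stable principal component pursuit. Summable reciprocals are also a known way to force the iterates to be Cauchy; see [4] for a recent nonconvex example.

Two-block arguments do not carry over to three blocks. The direct three-block alternating direction method of multipliers (ADMM) can diverge [5], even when the last constraint matrix is the identity [6]. The closest positive result is due to Lin, Ma and Zhang [7]. For a class containing (1), they prove that every *constant* penalty yields optimal accumulation points. They use a distance inequality for small penalties and, following [8], a descent inequality for large ones. In [9] they obtain convergence of the whole sequence and an $O(1/k)$ complexity bound for a constant $\beta>2\sqrt2\lambda$, under the Kurdyka–Łojasiewicz property. Our Lemmas 1 and 2 are variable-penalty relatives of the two inequalities in [7]. The new step is an energy that decreases for small and large penalties alike (Lemma 3). It uses monotonicity between consecutive iterates, a device from the two-block analysis of He and Yuan [10].

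Acceleration by varying the step size is known for primal-dual splitting [11], for three-operator splitting [12], and for averaged iterates of ADMM [13]. The rate $O(1/k^2)$ is also attainable for problem (1) by applying FISTA [14] after eliminating $E$. What we add is that the unmodified three-block iteration attains it at the last iterate. We know of no earlier optimality theorem for this iteration with general unbounded or non-monotone penalties, and of no earlier two-sided estimate of its gap under geometric growth.

## 3 PROPOSED APPROACH

### 3.1 Three-Term Decomposition

The augmented Lagrangian of (1) is

$$L_\beta=f(A)+g(O)+\lambda\|E\|^2+\langle Y,F-A-O-E\rangle+\tfrac\beta2\|F-A-O-E\|^2 .$$

> **Algorithm 1: Three-term decomposition with a penalty schedule**
>
> **Input:** $F$, a start $(O_0,E_0,Y_0)$, and penalties $\beta_k>0$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> $\quad A_{k+1}=\arg\min_A L_{\beta_k}(A,O_k,E_k,Y_k)$
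>
> $\quad O_{k+1}=\arg\min_O L_{\beta_k}(A_{k+1},O,E_k,Y_k)$
>
> $\quad E_{k+1}=\arg\min_E L_{\beta_k}(A_{k+1},O_{k+1},E,Y_k)$
>
> $\quad Y_{k+1}=Y_k+\beta_k(F-A_{k+1}-O_{k+1}-E_{k+1})$

For (2), the first two steps are singular value thresholding and entrywise soft thresholding. The algorithm of [1] is the case $\beta_k=\beta_0\rho^k$. The *zero start* is $O_0=E_0=Y_0=0$.

Let $\Phi(A,O)=f(A)+g(O)+\lambda\|F-A-O\|^2$, with minimum $\Phi^*$. For (2) the minimum is attained, because $\Phi$ is coercive. We measure suboptimality and infeasibility together by

$$\mathrm{err}_k=\Phi(A_k,O_k)-\Phi^*+\lambda\|F-A_k-O_k-E_k\|^2 .$$

### 3.2 Normalization and Optimality Conditions

Put

$$b_k=\frac{\beta_k}{2\lambda},\qquad t_k=\frac1{b_k}.$$

Multiply $F,A,O,E$ and the objective by $2\lambda$, and leave $Y$ unchanged. This turns Algorithm 1 into the same algorithm with $\lambda=\frac12$ and penalties $b_k$. A general $f$ becomes $2\lambda f(\cdot/2\lambda)$, and likewise $g$, so the functions (2) do not change. The theorems are stated in the original units. **All proofs, and the rest of this subsection, take $\lambda=\frac12$.**

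Define

$$u_k=F-A_k-O_k-E_k,\qquad s_{k+1}=O_{k+1}-O_k,\qquad d_{k+1}=E_{k+1}-E_k .$$

The optimality condition of the $E$-step reads $Y_{k+1}=E_{k+1}$. Those of the other two steps then give, for all $k\ge0$,

$$Q_{k+1}:=E_{k+1}+b_kd_{k+1}\in\partial g(O_{k+1}),\qquad P_{k+1}:=Q_{k+1}+b_ks_{k+1}\in\partial f(A_{k+1}).\tag{3}$$

Whenever $Y_k=E_k$, and in particular for $k\ge1$, the multiplier step gives

$$u_{k+1}=t_kd_{k+1}.\tag{4}$$

A feasible triple $(A^*,O^*,E^*)$ is a minimizer exactly when $E^*\in\partial f(A^*)\cap\partial g(O^*)$.

### 3.3 Regular Schedules

We call a schedule *regular* if, for all $k\ge0$,

$$\frac1{\beta_{k+1}}\le\frac1{\beta_k}+\frac1{32\lambda},\qquad \beta_{k+1}\le\max\{2\beta_k,4\lambda\}.\tag{5}$$

Equivalently, $t_{k+1}\le t_k+\frac1{16}$ and $b_{k+1}\le2\max\{1,b_k\}$. The following schedules are regular:

- every constant schedule;
- every geometric schedule with $1<\rho\le2$;
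- every schedule with $\beta_k\ge32\lambda$ that at most doubles in one step, however it oscillates;
- the harmonic schedule $\beta_k=32\lambda/(k+1)$.

## 4 CONVERGENCE OF THE ALGORITHM

### 4.1 Optimality of the Limit

**Theorem 1:** *Let $f,g$ be as in (2), and let $\{\beta_k\}$ be any positive nondecreasing sequence. From any start, $(A_k,O_k,E_k)$ converges to a feasible triple $(\bar A,\bar O,\bar E)$. Moreover:*

*(a) If $\Sigma_\infty=\infty$, the limit is a minimizer of (1).*

*(b) If $\Sigma_\infty<\infty$ and $E_0=0$, then for every minimizer $(A^*,O^*,E^*)$,*

$$\Phi(\bar A,\bar O)-\Phi^*\ \ge\ \frac{\theta^2\tau^2}{4\lambda}\sum_{(i,j):\,O^*_{ij}\ne0}\Pi_{ij}^2,\qquad \theta=\prod_{k\ge0}\Big(1+\frac{2\lambda}{\beta_k}\Big)^{-1}>0 .$$

The start is not specified in [1]. With the natural choice $E_0=0$, part (b) shows that if the limit of their algorithm contains an object pixel of positive weight, then it is not a minimizer. This holds for all $\beta_0>0$ and $\rho>1$. It does not conflict with the experiments in [1], since the gap can be very small.

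### 4.2 Rate of Convergence

**Theorem 2:** *(a) Let $f,g$ be any closed proper convex functions for which (1) has a minimizer $(A^*,O^*,E^*)$. Let the schedule be regular and let $Y_0=2\lambda E_0$. Put $D^2=\|O_0-O^*\|^2+\|E_0-E^*\|^2$. Then*

$$\mathrm{err}_k\le\frac{c\,D^2}{\Sigma_k}\qquad(k\ge1),$$

*where $c$ depends only on $\beta_0/\lambda$. If $\Sigma_\infty=\infty$, then also $\mathrm{err}_k=o(1/\Sigma_k)$, and the iterates converge to a minimizer.*

*(b) For every $\lambda$, every matrix size, every positive schedule and every $k$ with $2\lambda\Sigma_k\ge1$, there is an instance of (1)–(2) on which the zero start has $D>0$ and $\Phi(A_k,O_k)-\Phi^*\ge D^2/(10\Sigma_k)$.*

The condition $Y_0=2\lambda E_0$ holds automatically after one iteration. The harmonic schedule has $\Sigma_k=k(k+1)/(64\lambda)$, so it gives

$$\mathrm{err}_k\le C\lambda D^2/k^2$$

with an absolute constant $C$. Only the rule for $\beta_k$ differs from [1].

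### 4.3 Determining the Geometric Parameters

For $\beta_k=\beta_0\rho^k$, put $\epsilon=1-1/\rho$. When $\rho\le2$, Theorem 2 bounds the gap of the limit by $cD^2\beta_0\epsilon$. However, the constant $c$ that we obtain deteriorates as $\beta_0\to0$. The next theorem is uniform in $\beta_0$.

**Theorem 3:** *Let $f,g$ be as in (2), let $\beta_k=\beta_0\rho^k$ with $1<\rho\le2$, and use the zero start.*

*(a) There is an absolute constant $C$ such that*

$$\mathrm{err}_k\le\frac C\lambda\,\big(1+2\lambda\|F\|_*\big)^4\,\min\Big\{1,\ \epsilon\Big(b_0+\epsilon\log\frac1\epsilon\Big)\Big\}$$

*for every $k\ge1$ with $b_k\ge C(b_0+\epsilon\log\frac1\epsilon)$. The same bound therefore holds for $\Phi(\bar A,\bar O)-\Phi^*$.*

*(b) For every $\lambda,\beta_0,\rho$ and every matrix size, there is an instance with $2\lambda\|F\|_*=2$ on which*

$$\Phi(\bar A,\bar O)-\Phi^*\ge\frac1{40\lambda}\min\{1,\ \epsilon(b_0+\epsilon)\}.$$

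On data with $2\lambda\|F\|_*\le2$, the two bounds agree up to an absolute constant when $b_0\ge\epsilon\log\frac1\epsilon$, and up to the logarithm otherwise. The choice $b_0=\epsilon\log\frac1\epsilon$ reaches error $O(\epsilon^2\log\frac1\epsilon)$ in $O(1/\epsilon)$ iterations. Thus the original algorithm, tuned to a budget of $n$ iterations, has error $O(n^{-2}\log n)$. Our constants are large, so this describes the regime $\rho\to1$.

## 5 WORST-CASE EXAMPLES

Here we prove Theorems 2(b) and 3(b). Let $F$ have entry $2$ in position $(1,1)$ and zeros elsewhere. Let $\Pi_{ij}=1$ and $\tau=1-\gamma$, where $0<\gamma\le\frac12$. From the zero start, all iterates vanish outside position $(1,1)$, so we treat them as scalars.

The optimality condition shows that $(A^*,O^*,E^*)=(0,1+\gamma,1-\gamma)$ is a minimizer. Hence $2\le D^2\le\frac52$ and $\Phi^*\le\frac32-\gamma$. Since $|A|\ge A$, $|O|\ge O$ and $\frac12r^2\ge r-\frac12$, we have $\Phi(A,O)\ge\frac32-\gamma O$. Therefore

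$$\Phi(A_k,O_k)-\Phi^*\ge\gamma(1-O_k).\tag{6}$$

Let $\kappa$ be the first index with $\sum_{j\le\kappa}b_j>\frac14$, or $\kappa=\infty$ if there is none. We claim that $A_k=O_k=0$ for $1\le k\le\kappa$. While both vanish, $E_{j+1}=(E_j+2b_j)/(1+b_j)$, so $0\le E_k\le2\sum_{j<k}b_j$. For $k<\kappa$ this gives

$$0\le E_k+b_k(2-E_k)\le\tfrac12\le\tau<1 .$$

Both thresholding steps then return zero, which proves the claim by induction.

If $O_{k+1}>0$, then $Q_{k+1}=1-\gamma$ and $P_{k+1}\le1$, so (3) gives $s_{k+1}\le\gamma t_k$. Consequently $O_k\le\gamma\sum_{\kappa\le j<k}t_j$. Take any $S\ge\max\{1,\sum_{\kappa\le j<k}t_j\}$ and set $\gamma=1/(2S)$. Then (6) yields

$$\Phi(A_k,O_k)-\Phi^*\ge\frac1{4S}.\tag{7}$$

For Theorem 2(b), take $S=\sum_{j<k}t_j$ and use $D^2\le\frac52$.

For Theorem 3(b), note that $\frac14<\sum_{j\le\kappa}b_j\le b_\kappa/\epsilon$. Hence $b_\kappa\ge\max\{b_0,\epsilon/4\}\ge(b_0+\epsilon)/5$. Since $\sum_{j\ge\kappa}t_j=1/(\epsilon b_\kappa)$, the choice

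$$S=\max\Big\{1,\frac5{\epsilon(b_0+\epsilon)}\Big\}$$

works for all $k$ at once. Let $k\to\infty$ in (7) and return to the original units. ∎

The example also shows that some limit on the decrease of the penalties is needed. If $\sum_jb_j\le\frac14$, then $A_k$ and $O_k$ never leave zero.

## 6 CONCLUSION AND FUTURE WORK

The sum of the reciprocal penalties governs the three-term iteration. For nondecreasing schedules it decides optimality, under the conditions of Theorem 1. For regular schedules it gives the sharp worst-case rate.

We do not know whether the logarithm in Theorem 3(a) is necessary. We have not optimized the constants in (5), and we prove no rate for nondecreasing schedules with arbitrary jumps. We have also not tested the harmonic schedule on video data.

## 7 APPENDIX

We state five lemmas, derive the theorems from them, and then prove the lemmas.

### 7.1 Notation and Lemmas

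In the lemmas, $f$ and $g$ are closed, proper and convex, a minimizer $(A^*,O^*,E^*)$ is fixed, and $Y_0=E_0$. Put $o_k=O_k-O^*$ and $e_k=E_k-E^*$. For $k\ge1$, put $\delta_k=\Phi(A_k,O_k)-\Phi^*$ and

$$G_k=f(A_k)+g(O_k)-f(A^*)-g(O^*)-\langle E^*,A_k+O_k-A^*-O^*\rangle\ge0 .$$

Expanding the square in $\Phi$ gives

$$\delta_k=G_k+\tfrac12\|e_k+u_k\|^2,\qquad\text{hence}\qquad\|e_k\|^2\le4\delta_k+2\|u_k\|^2.\tag{8}$$

The first identity holds with any pair $(A,O)$ in place of $(A_k,O_k)$, in the form $\Phi(A,O)-\Phi^*\ge\frac12\|F-A-O-E^*\|^2$. In particular, all minimizers share the same $E^*$.

Within step $k$ we write $b=b_k$, $t=t_k$, $u=u_k$, $s=s_{k+1}$ and $d=d_{k+1}$. We also write

$$v=F-A_{k+1}-O_k-E_k,\qquad w=v-s,\qquad x=A_{k+1}-A_k=u-v,$$

where $u$ and $x$ are used only for $k\ge1$. By (3) and (4),

$$w=(1+b)u_{k+1},\qquad P_{k+1}=E_k+bv,\qquad Q_{k+1}=E_k+bw.\tag{9}$$

Finally, with $(y)_+=\max\{y,0\}$, define

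$$\omega_k=1+t_k^2-\tfrac{t_k}{16}>0,\qquad h_k=\max\{1,b_k-1\},\qquad J_k=(2-b_k)_+\,\frac{t_k^2}{t_{k-1}^2},$$

$$V_k=\|o_k\|^2+\omega_k\|e_k\|^2,\qquad H_k=2\delta_k+h_k\|u_k\|^2+J_k\|s_k\|^2 .$$

Note that $H_k\ge2\,\mathrm{err}_k$, and that $H_k$ does not depend on the choice of minimizer.

**Lemma 1:** *For $k\ge1$, let $N=\|u\|^2-\|w\|^2-\|x\|^2-\|s\|^2$. Then*

$$2(\delta_{k+1}-\delta_k)\le bN+\|w\|^2-\|u\|^2 .$$

**Lemma 2:** *For $k\ge0$,*

$$\|o_{k+1}\|^2+(t^2+t)\|e_{k+1}\|^2+\|d\|^2+2tG_{k+1}\le\|o_k\|^2+(1+t^2)\|e_k\|^2.\tag{10}$$

*If $t_{k+1}\le t+\frac1{16}$, then $\omega_{k+1}\le\omega_k+\frac t8$ and*

$$V_{k+1}+t\,\delta_{k+1}\le V_k+2b\|s\|^2+t\|u_{k+1}\|^2.\tag{11}$$

**Lemma 3:** *For a regular schedule and $k\ge1$, we have $J_k\le2$, $h_k\le1+b_{k-1}^2$, and*

$$H_k-H_{k+1}\ge\tfrac34b\|s\|^2+\tfrac12b\|u_{k+1}\|^2 .$$

**Lemma 4:** *For a regular schedule and $k\ge1$, the quantity $\Psi_k=V_k+\frac{16}5\omega_kH_k$ satisfies*

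$$\Psi_{k+1}+\tfrac t{10}H_{k+1}\le\Psi_k .$$

**Lemma 5:** *Suppose that $\mathrm{err}_k\to0$. Suppose also that there are numbers $c_k\ge0$ such that $\|O_k-O^*\|^2+c_k$ converges for every minimizer. Then the iterates converge to a minimizer.*

### 7.2 Proof of Theorem 2(a)

By Lemma 3, $H_k$ is nonincreasing. Summing Lemma 4 therefore gives

$$H_n\sum_{k=m}^{n-1}t_k\le\sum_{k=m}^\infty t_kH_{k+1}\le10\Psi_m\qquad(1\le m<n).\tag{12}$$

Hence $H_n\sum_{k<n}t_k\le10\Psi_1+t_0H_1$ for all $n\ge1$.

It remains to bound $H_1$ and $\Psi_1$. Let $W=\|o_0\|^2+(1+t_0^2)\|e_0\|^2\le(1+t_0^2)D^2$. By (10), each of $\|o_1\|$, $t_0\|e_1\|$ and $\|d_1\|$ is at most $\sqrt W$, and $2G_1\le b_0W$. Thus each of $\|s_1\|$, $\|e_1\|$ and $\|u_1\|=t_0\|e_1-e_0\|$ is at most $2\sqrt W$. By (8) and Lemma 3,

$$H_1\le(28+b_0+4b_0^2)W,\qquad\Psi_1\le W+\omega_1\big(4W+\tfrac{16}5H_1\big).$$

Since $\omega_1\le\omega_0+t_0/8$, this proves the rate with a constant depending only on $b_0$.

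Now let $\sum t_k=\infty$. For each fixed $m$, (12) gives

$$\limsup_{n\to\infty}H_n\sum_{k<n}t_k\le\sum_{k\ge m}t_kH_{k+1}.$$

The right side tends to zero as $m\to\infty$, so $\mathrm{err}_n=o(1/\Sigma_n)$. For every minimizer, $\Psi_k$ is nonincreasing and nonnegative, and $\Psi_k-\|o_k\|^2$ does not depend on the minimizer. Lemma 5 now gives convergence. ∎

### 7.3 Proof of Theorem 1

The functions (2) are Lipschitz, so $P_k$ and $Q_k$ are bounded. By (3),

$$E_{k+1}=\frac{Q_{k+1}+b_kE_k}{1+b_k},\tag{13}$$

so $E_k$ is bounded as well. Choose $\Lambda$ bounding all of $\|P_{k+1}-E_k\|$, $\|Q_{k+1}-E_k\|$ and $\|P_{k+1}-Q_{k+1}\|$. Then (3), (4) and (13) give, for $k\ge1$,

$$\|s_{k+1}\|\le\Lambda t_k,\qquad\|d_{k+1}\|\le\Lambda t_k,\qquad\|u_{k+1}\|\le\Lambda t_k^2.\tag{14}$$

*(i) The case $\sum t_k<\infty$.* By (14), $O_k$ and $E_k$ converge and $u_k\to0$. So $A_k$ converges too, and the limit is feasible.

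Suppose that $E_0=0$. Every subgradient of $g$ satisfies $|Q_{ij}|\le\tau\Pi_{ij}$. Induction in (13) therefore gives

$$|(E_k)_{ij}|\le\Big(1-\prod_{l<k}\frac{b_l}{1+b_l}\Big)\tau\Pi_{ij}.$$

Hence $|\bar E_{ij}|\le(1-\theta)\tau\Pi_{ij}$, where $\theta>0$ because $\sum t_k<\infty$. On the other hand, $E^*\in\partial g(O^*)$ forces $|E^*_{ij}|=\tau\Pi_{ij}$ wherever $O^*_{ij}\ne0$. Since $\Phi(\bar A,\bar O)-\Phi^*\ge\frac12\|\bar E-E^*\|^2$, part (b) follows.

*(ii) The case of bounded $b_k$.* The sequence $b_k$ has a positive limit, so a tail of the schedule is regular. Apply Theorem 2(a) to that tail.

*(iii) The case $b_k\to\infty$ and $\sum t_k=\infty$.* After discarding finitely many iterations, we may assume that $Y_0=E_0$, that $b_k\ge2$, and that (14) holds for all $k\ge0$. We have $\|u\|^2-\|x\|^2=2\langle u,v\rangle-\|v\|^2$ and $(b-1)(1+b)^2\ge4b$. Lemma 1 and (9) then give

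$$2(\delta_{k+1}-\delta_k)\le\pi_k-b\|s\|^2-4b\|u_{k+1}\|^2,\qquad\pi_k=b\big(2\langle u,v\rangle-\|v\|^2\big).$$

Since $\|bv\|\le\Lambda$, we have $\pi_k\le\min\{b\|u\|^2,\,2\Lambda\|u\|\}$.

Call $k$ a *jump* if $b_k>2b_{k-1}$. If $k$ is not a jump, then $\pi_k\le2b_{k-1}\|u_k\|^2$, and we set $\xi_k=0$. If $k$ is a jump, then (14) gives $\pi_k\le\xi_k:=2\Lambda^2t_{k-1}^2$. From one jump to the next, $t_{k-1}$ is at least halved, so $\sum\xi_k<\infty$.

Put $Z_k=2\delta_k+2b_{k-1}\|u_k\|^2\ge0$. In both cases,

$$Z_{k+1}+b\|s\|^2+2b\|u_{k+1}\|^2\le Z_k+\xi_k .$$

Thus $Z_k$ converges, and $\sum_kb_k(\|s_{k+1}\|^2+\|u_{k+1}\|^2)<\infty$. It follows that $u_k\to0$ and that $\delta_k$ converges.

As $t_k\le b_k$, the error terms in (11) are summable. Hence $V_k$ converges for every minimizer, and $\sum t_k\delta_{k+1}<\infty$. Because $\sum t_k=\infty$, the limit of $\delta_k$ is zero. Lemma 5 with $c_k=\omega_k\|e_k\|^2$ completes the proof. ∎

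### 7.4 Proof of Theorem 3(a)

The schedule is regular, and $0<\epsilon\le\frac12$. Put $B=1+\|F\|_*$ and $R=14B^2$.

*(i) A bound independent of the penalties.* In step $k=0$, $A_1$ is a singular value thresholding of $F$, and $O_1$ is a soft thresholding of $v=F-A_1$. Hence $\|v\|$, $\|O_1\|$ and $\|w\|$ are at most $\|F\|$. Comparing the two subproblems with $O=0$ and $A=F$ gives

$$f(A_1)+g(O_1)\le f(A_1)+\tfrac{b_0}2\|v\|^2\le\|F\|_* .$$

Also $h_1\|u_1\|^2\le\|w\|^2$, by Lemma 3 and (9). Therefore

$$H_k\le H_1\le2\|F\|_*+4\|F\|^2\le4B^2\le R^2\qquad(k\ge1).$$

Since $\Phi^*\le\Phi(F,0)\le B$, the iterates and the minimizers all satisfy $\Phi\le3B^2$. Any such pair $(A,O)$ obeys

$$\|O\|\le\|F\|+\|A\|_*+\|F-A-O\|\le B+3B^2+\sqrt6B\le7B^2 .$$

So $\|o_k\|\le R$. By (8), $\|e_k\|^2\le2H_k$, and thus $\Psi_m\le R^2+6(1+t_m^2)H_m$. As $\sum_{k=m}^{n-1}t_k=(t_m-t_n)/\epsilon$, inequality (12) becomes

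$$H_n\le\frac{10\epsilon}{t_m-t_n}\Big(R^2+6(1+t_m^2)H_m\Big)\qquad(1\le m<n).\tag{15}$$

*(ii) Decay while the penalty is small.* Set

$$\sigma=720\epsilon,\qquad I=\lceil2\log_2(1/\epsilon)\rceil,\qquad\hat b=2b_0+2\sigma(I+1).$$

Then $\hat b$ is at most an absolute multiple of $b_0+\epsilon\log\frac1\epsilon$. Let $p$ be the first index with $b_p\ge\hat b$. Then $p\ge1$ and $b_p\le2\hat b$. We claim that

$$H_p\le R^2\hat b^2.\tag{16}$$

This is immediate if $\hat b\ge1$, so let $\hat b<1$. Let $m_0$ be the first positive index with $b_{m_0}\ge\sigma$. Let $m_{i+1}$ be the first index with $b_{m_{i+1}}\ge b_{m_i}+\sigma$.

We have $b_{m_0}\le2b_0+2\sigma$. While $b_j<1$, one step increases the penalty by $\epsilon b_{j+1}\le2\epsilon\le\sigma$. By induction, for $i<I$,

$$b_{m_{i+1}}\le b_{m_i}+2\sigma\le\min\{3b_{m_i},\ 2b_0+2\sigma(i+2)\}.$$

In particular, $b_{m_i}\le\hat b$ for $i\le I$, and $t_{m_i}-t_{m_{i+1}}\ge\sigma/(3b_{m_i}^2)$ for $i<I$. Now (15) gives

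$$H_{m_{i+1}}\le\tfrac1{24}\big(R^2\hat b^2+12H_{m_i}\big).$$

Iterating, we obtain

$$H_{m_I}\le2^{-I}R^2+\tfrac1{12}R^2\hat b^2\le R^2\big(\epsilon^2+\tfrac1{12}\hat b^2\big)\le R^2\hat b^2 .$$

Since $p\ge m_I$, this proves (16).

*(iii) The final interval.* By (16) and $H_p\le R^2$, we have $(1+t_p^2)H_p\le2R^2$. If $b_n\ge4\hat b$, then $t_p-t_n\ge1/(4\hat b)$. So (15) gives

$$H_n\le520R^2\epsilon\hat b .$$

Combine this with $H_n\le R^2$ and return to the original units. ∎

### 7.5 Proofs of the Lemmas

**Proof of Lemma 1.** By the subgradient inequality,

$$\delta_{k+1}-\delta_k\le\langle P_{k+1},x\rangle+\langle Q_{k+1},s\rangle+\tfrac12\|E_k+w\|^2-\tfrac12\|E_k+u\|^2 .$$

Substitute (9). The terms containing $E_k$ cancel, because $x+s=u-w$. Since $u=v+x$ and $v=w+s$, we have

$$2\langle v,x\rangle+2\langle w,s\rangle=N.\tag{17}$$

The lemma follows. ∎

**Proof of Lemma 2.** Write $o=o_{k+1}$ and $e=e_{k+1}$. By (4), $A_{k+1}-A^*=-(o+e+td)$. By the subgradient inequality and (3),

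$$\begin{aligned}G_{k+1}&\le\langle P_{k+1}-E^*,A_{k+1}-A^*\rangle+\langle Q_{k+1}-E^*,o\rangle\\&=-b\langle s,o\rangle-\langle e+bd+bs,\ e+td\rangle .\end{aligned}$$

Multiply by $2t$, and use the identities $2\langle s,o\rangle=\|o\|^2-\|o_k\|^2+\|s\|^2$ and $2\langle d,e\rangle=\|e\|^2-\|e_k\|^2+\|d\|^2$. This gives

$$\begin{aligned}\|o\|^2+(1+t)^2\|e\|^2+\|s+td\|^2&+(1+2t)\|d\|^2+2\langle s,e\rangle+2tG_{k+1}\\&\le\|o_k\|^2+(1+t^2)\|e_k\|^2.\end{aligned}\tag{18}$$

Inequality (10) follows from (18) and the identity

$$\|s+td\|^2+2\langle s,e\rangle+\|e\|^2=\|s+td+e\|^2-t\big(\|e\|^2-\|e_k\|^2+\|d\|^2\big).$$

Now let $t_{k+1}\le t+\frac1{16}$. Then

$$\omega_{k+1}=1+t_{k+1}\big(t_{k+1}-\tfrac1{16}\big)\le1+t^2+\tfrac t{16}=\omega_k+\tfrac t8 .$$

Insert the following three bounds into (18), the last of which comes from (8):

$$-2\langle s,e\rangle\le\tfrac t2\|e\|^2+2b\|s\|^2,\qquad\tfrac t{16}\|e_k\|^2\le\tfrac t8\|e\|^2+\tfrac t8\|d\|^2,$$

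$$t\delta_{k+1}\le tG_{k+1}+t\|e\|^2+t\|u_{k+1}\|^2 .$$

After dropping nonnegative terms, we obtain

$$\|o\|^2+\big(1+t^2+\tfrac38t\big)\|e\|^2+t\delta_{k+1}\le V_k+2b\|s\|^2+t\|u_{k+1}\|^2 .$$

This implies (11). ∎

**Proof of Lemma 3.** Write $b'=b_{k-1}$, $K=(2-b)_+$ and $\nu=tb'$. Then $J_k=K\nu^2$ and $b+K=h_k+1$. By (3) and (4),

$$Q_k=E_k+b'^2u,\qquad P_k=Q_k+b's_k .$$

Monotonicity of $\partial f$ and $\partial g$, together with (9) and (17), gives

$$\begin{aligned}0&\le2\langle P_{k+1}-P_k,x\rangle+2\langle Q_{k+1}-Q_k,s\rangle\\&=bN-2b'^2\langle u,u-w\rangle-2b'\langle s_k,x\rangle .\end{aligned}$$

Multiply by $Kt$ and add the result to Lemma 1:

$$2(\delta_{k+1}-\delta_k)\le(h_k+1)N+\|w\|^2-\|u\|^2-2J_kb\langle u,u-w\rangle-2K\nu\langle s_k,x\rangle .$$

We have $-2\langle u,u-w\rangle\le\frac12\|w\|^2$ and $-2K\nu\langle s_k,x\rangle\le K\|x\|^2+J_k\|s_k\|^2$. The total coefficient of $\|x\|^2$ is then $-b$, and we drop that term. With $w=(1+b)u_{k+1}$, we obtain

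$$H_k-H_{k+1}\ge(h_k+1-J_{k+1})\|s\|^2+(\Gamma-h_{k+1})\|u_{k+1}\|^2,\tag{19}$$

where $\Gamma=(h_k-\frac12J_kb)(1+b)^2$. We bound the two coefficients in turn.

*(i) The coefficient of $\|s\|^2$.* For every $k\ge0$, regularity gives

$$J_{k+1}=(2t_{k+1}-1)_+\,t_{k+1}b^2\le\big(2t-\tfrac78\big)_+\big(t+\tfrac1{16}\big)b^2\le\big(2-\tfrac34b\big)_+ .$$

So $J_{k+1}\le2$. As $h_k+1=\max\{2,b\}$, we also get $h_k+1-J_{k+1}\ge\frac34b$.

*(ii) The coefficient of $\|u_{k+1}\|^2$.* For every $k\ge0$, regularity gives

$$h_{k+1}\le\max\{1,2b-1\}\le1+b^2 .$$

If $b\le2$, then $h_k=1$ and $t_{k-1}\ge t-\frac1{16}>0$. Hence

$$J_k\le\frac{2-b}{(1-b/16)^2}\le\frac{2-b}{1-b/8}\le\min\Big\{2-\tfrac34b,\ (2-b)\big(1+\tfrac b6\big)\Big\}.$$

We show that $\Gamma\ge h_{k+1}+\frac b2$ in each of three ranges.

- For $b\le1$, we have $h_{k+1}=1$, and the first bound on $J_k$ gives
$$\Gamma\ge\big(1-b+\tfrac38b^2\big)(1+b)^2=1+\tfrac b2+\tfrac b8(1-b)^2(4+3b).$$

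- For $b=1+y$ with $0\le y\le1$, the second bound gives
$$12\Gamma\ge(5-y+7y^2+y^3)(2+y)^2\ge20+16y+29y^2 .$$
Meanwhile $12(h_{k+1}+\frac b2)\le18+30y$. The difference $2-14y+29y^2$ is positive, since its discriminant is negative.

- For $b\ge2$, we have $J_k=0$ and $\Gamma=(b-1)(1+b)^2\ge\frac92b\ge h_{k+1}+\frac b2$.

Substituting both bounds into (19) proves the lemma. ∎

**Proof of Lemma 4.** By Lemma 3,

$$\tfrac t2H_{k+1}\le t\delta_{k+1}+\tfrac{t+b}2\|u_{k+1}\|^2+t\|s\|^2 .$$

Combining this with (11) and the decrease in Lemma 3 gives

$$\begin{aligned}V_{k+1}+\tfrac t2H_{k+1}&\le V_k+(2b+t)\|s\|^2+\tfrac{3t+b}2\|u_{k+1}\|^2\\&\le V_k+\big(\tfrac83+3t^2\big)(H_k-H_{k+1})\\&\le V_k+\tfrac{16}5\omega_k(H_k-H_{k+1}).\end{aligned}$$

The last step holds because $\frac{16}5\omega_k-\frac83-3t^2=\frac8{15}+\frac15(t^2-t)>0$. Finally, Lemma 2 gives $\frac{16}5\omega_{k+1}\le\frac{16}5\omega_k+\frac25t$, and $\frac12-\frac25=\frac1{10}$. ∎

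**Proof of Lemma 5.** This is Opial's argument [15]. The hypotheses and (8) show that $O_k$ is bounded, $u_k\to0$ and $E_k\to E^*$. Thus $A_k$ is bounded, and by lower semicontinuity every accumulation point is a minimizer.

Let $O'$ and $O''$ be accumulation points of $O_k$. The difference $\|O_k-O'\|^2-\|O_k-O''\|^2$ converges. Along the two subsequences its limits are $-\|O'-O''\|^2$ and $\|O'-O''\|^2$, so $O'=O''$. Hence $O_k$ converges, and so does $A_k=F-O_k-E_k-u_k$. ∎
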